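\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\Ind}{\mathds{1}}
\newcommand{\Mc}{\mathcal{M}_c}
\newcommand{\Wz}{\mathcal{W}_0}
\allowdisplaybreaks

\title{Limits on Improving Principally Stratified Estimation in Crossover Studies with Unknown Zero-Risk Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a trial randomizes $n$ subjects 1:1 and later treats the untreated subjects who remain free of an absorbent endpoint, so that a discrete post-treatment biomarker can be measured on them. Luedtke and Wu gave an estimator for this design that attains the nonparametric efficiency bound. Their identifying assumptions imply a bound that can be much smaller when part of the covariate space carries no risk. We determine how much of this gain can be realized when that part is unknown, taking as our target the denominator of the principally stratified relative risk. First, for covariates with a density on $[0,1]^d$ and a $\beta$-H\"older untreated risk function, an estimator attaining the smaller bound at every distribution exists if and only if $\beta\ge d$. For $\beta<d$ we construct a family on which the smaller bound is an arbitrarily small fraction of the nonparametric one. Yet every estimator, at almost every member and along a subsequence of sample sizes, does essentially no better than the nonparametric bound. Second, suppose that the covariate density lies in $[1/2,2]$, the risk function lies in an $L^2$ Besov ball of smoothness $\beta$, and at most a fraction $\gamma=n^{-\kappa}$ of the population is at risk, where $0\le\kappa<\min\{2\beta/d,d/(2\beta)\}$. We show that the minimax mean-squared error is, up to constants,
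\[
\min\left\{\frac1n,\ \frac{\gamma}{n}+\gamma\left(\frac{\gamma}{n^2\log^2 n}\right)^{\beta/(\beta+d)}\right\}.
\]
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that an investigator wants to know how the efficacy of a vaccine varies with the immune response that it would induce, a principally stratified effect in the sense of \citet{FR}. In the closeout design of \citet{Follmann}, placebo recipients who finish the trial uninfected are vaccinated and their responses are measured. No meaningful response can be measured on infected placebo recipients. Their response distribution is instead recovered by subtracting the closeout distribution from that of the vaccine arm. \citet{LW} derived a targeted minimum loss-based estimator (TMLE) for this design. For a discrete biomarker, it is efficient in the model that restricts only the treatment mechanism.

The subtraction is costly. Every subject adds noise to it, including subjects whose covariates show that they could not have been infected, for instance because they were never exposed. If these zero-risk strata were known, they could be left out without bias, and the variance would shrink with the fraction of the population at risk. In practice they must be learned from where the cases fail to appear. We ask how far the TMLE can then be improved.

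The closest earlier work concerns trials with one-sided noncompliance, in which compliers play the part of untreated cases. Weighting or selecting subjects by their predicted compliance was studied by \citet{JB}, \citet{CS} and \citet{AGS}. Weighting generally changes the estimand. \citet{HL} observed that discarding those of finitely many covariate groups that contain no compliers keeps the estimand and lowers the variance. Our Proposition~\ref{prop:eif} expresses that observation as an efficiency bound, and we regard it as preliminary. It is an instance of local overidentification \citep{ChenSantos,ChenXie}. Our contributions are the exact smoothness threshold at which this bound becomes attainable, and the minimax rate on both sides of the threshold. We are not aware of either result for crossover designs or for noncompliance.

The existence of a threshold may be surprising. In a randomized trial, any consistent outcome regression yields the nonparametric bound at each fixed distribution, with no smoothness at all. Unattainable information bounds were exhibited by \citet{RB}, and thresholds of $d/4$ are familiar from quadratic functionals and observational studies \citep{Robins}. In those problems the root-$n$ rate itself is lost. Here a difference of sample means is unbiased and root-$n$ consistent. What is lost is the efficient constant, and the threshold is $d$.

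Our methods borrow from the literature on nonsmooth functionals. The lower bounds use moment matching \citep{LNS}, with priors obtained from Markov's polynomial inequality as in \citet{JN}. The minimax estimator uses extrapolation weights of the kind developed for unseen species \citep{GT,OSW}. The resulting replacement of $n$ by $n\log n$ parallels \citet{WY} and \citet{HJWW}. The step particular to our problem is to hide which way the biomarker is shifted among the cases while leaving its average shift free. This recovers the constant in the nonparametric bound, and not only its order.

\noindent\textbf{Organization of Manuscript.} Section~\ref{sec:prelim} defines the model and its efficiency bound. Section~\ref{sec:fixed} determines when that bound can be attained. Section~\ref{sec:rare} gives the minimax rate when few subjects are at risk, and Section~\ref{sec:disc} discusses limitations. Appendix~\ref{app:upper} proves the efficiency bound and the upper bounds. Appendix~\ref{app:lower} proves the lower bounds.

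\section{Notation and Efficiency Bounds}\label{sec:prelim}
We observe $n$ i.i.d.\ copies of $O=(W,A,S,Y,S^c)\sim P$. Here $W\in[0,1]^d$ is a baseline covariate with law $P_W$, $A$ is a treatment indicator with $P(A=1|W)=1/2$, and $Y$ is a binary endpoint. The biomarker is discrete, with at least two possible values. It is recorded as $S$ on treated subjects and as $S^c$ on untreated subjects with $Y=0$. We call a subject with $A=0$ and $Y=1$ an untreated case.

Let $S_1$, $S_0^c$, $Y_0$ and $Y_1$ be the counterfactuals, with law $P^F$. We assume consistency, randomization, and the crossover assumption that $S_1$ and $S_0^c$ have the same law given $Y_0=0$ and $W$. These imply that, for all $s$ and $P_W$-almost all $w$,
\begin{equation}\label{eq:model}
P(S=s|A=1,w)-P(Y=0,S^c=s|A=0,w)\ge0,
\end{equation}
because the left-hand side equals $P^F(Y_0=1,S_1=s|w)$. Conversely, every $P$ satisfying \eqref{eq:model} arises in this way, by the construction in Appendix~A of \citet{LW}. We write $\Mc$ for the set of these $P$.

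Fix a biomarker value $s^\star$, and let $Z$ indicate that the biomarker was recorded and equals $s^\star$. Define
\[
m_a(w)\equiv\E[Z|A=a,w],\qquad \rho(w)\equiv P(Y=1|A=0,w),\qquad \Wz\equiv\{w:\rho(w)=0\}.
\]
Our target is
\[
\theta(P)\equiv\E[m_1(W)-m_0(W)]=P^F(Y_0=1,S_1=s^\star),
\]
which is $\Psi_1-\Psi_3$ in the notation of \citet{LW}. The principally stratified relative risk is $\RR=\Psi_2/\theta$, where $\Psi_2\equiv\E[2AYZ]$ needs no crossover data. The left-hand side of \eqref{eq:model} sums over $s$ to $\rho(w)$, so
\begin{equation}\label{eq:pinch}
0\le m_1(w)-m_0(w)\le\rho(w).
\end{equation}

Let $G(O)\equiv2(2A-1)\{Z-m_A(W)\}+m_1(W)-m_0(W)$. Under the regularity conditions of \citet{LW}, their TMLE of $\theta$ has influence function $G-\theta$ and asymptotic variance $V(P)\equiv\Var G$. Direct calculation gives
\begin{equation}\label{eq:G2}
\E[G^2|W]=1-\{m_1(W)+m_0(W)-1\}^2.
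\end{equation}
Their model does not impose \eqref{eq:model}. Imposing it changes the bound as follows.

\begin{proposition}\label{prop:eif}
At every $P\in\Mc$, the efficient influence function of $\theta$ in $\Mc$ is $D_c\equiv\Ind\{W\notin\Wz\}G-\theta$. Its variance satisfies
\[
V_c(P)=V(P)-4\E\left[\Ind\{W\in\Wz\}m_1(W)\{1-m_1(W)\}\right]\le P\{\rho(W)>0\}.
\]
\end{proposition}

For $k\in\mathcal K\equiv\{1,2^d,4^d,\ldots\}$, let $\mathcal Q_k$ be the partition of $[0,1]^d$ into $k$ congruent cubes. Put $\nu(B)\equiv\int_B\rho\,dP_W$. We write $\Phi$ for the standard normal distribution function. In the algorithms we take $n$ to be even, dropping one observation if necessary.

\section{Attainability of the Efficiency Bound}\label{sec:fixed}
\subsection{Motivation}
We begin with a heuristic. By \eqref{eq:pinch}, discarding a set $B$ introduces a bias of at most $\nu(B)$. A cube of side $h$ that lies mostly in $\Wz$ can still carry risk of order $h^\beta$ when $\rho$ has smoothness $\beta$. That risk produces no case if $nh^{\beta+d}$ is small. Risk of order $n^{-\beta/(\beta+d)}$ can therefore go unseen, and this exceeds the standard error precisely when $\beta<d$.

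\subsection{Presentation of estimator}
Let $C^\beta$ consist of the functions on $[0,1]^d$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded, the highest being H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$. Thus $C^1$ denotes the Lipschitz functions. Let $\mathcal H^\beta$ be the set of $P\in\Mc$ for which $P_W$ has a Lebesgue density and $\rho$ has a version in $C^\beta$.

\begin{algorithm}[ht]
\caption{Discarding cubes without untreated cases}\label{alg:drop}
\begin{enumerate}[leftmargin=*]
\item \textbf{Initial Estimates:} Split the data into halves of size $n'=n/2$. On the first half, fit $[0,1]$-valued estimates of $m_0,m_1$ that are universally consistent in mean square, such as the nearest neighbor estimates of \citet{Stone}. Substitute them into $G$ to obtain $\hat G$.
\item \textbf{Selection:} Let $B_k$ be the union of the cubes of $\mathcal Q_k$ that contain no untreated case from the first half, and let $\hat P_W$ be the empirical law of $W$ in that half. Choose $\hat k$ to maximize $\hat P_W(B_k)-k/\sqrt{n'}$ over $k\in\mathcal K$ with $k\le\sqrt{n'}$.
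\item \textbf{Estimator:} Average $\Ind\{W\notin B_{\hat k}\}\hat G(O)$ over the second half. Repeat with the halves exchanged, and return the mean $\hat\theta$ of the two results.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Attainability]\label{thm:attain}
If $\beta\ge d$, then at every $P\in\mathcal H^\beta$ the estimator of Algorithm~\ref{alg:drop} satisfies
\[
n^{1/2}(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^nD_c(O_i)+o_P(1).
\]
\end{theorem}
The algorithm does not use $\beta$. No condition is placed on the boundary of $\Wz$, and this set may have positive measure but empty interior.

\subsection{Lower bound}
Below the threshold, essentially all of the gain can be lost. The next result applies to every estimator, whether regular or not.

\begin{theorem}[Unattainability]\label{thm:unattain}
Let $0<\beta<d$ and $0<\eta<1$. There is a probability distribution $\Pi$ on $\mathcal H^\beta$ with the following properties.
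\begin{enumerate}[label=(\roman*)]
\item For $\Pi$-almost every $P$, the covariate is uniform, $\|\rho\|_{C^\beta}\le\eta$, and
\[
V_c(P)\le\eta,\qquad 1-\eta\le V(P)\le1,\qquad 0<\theta^2\le\eta^3\Psi_2.
\]
\item For every sequence of estimators $T_n$, for $\Pi$-almost every $P$, and for all $x>0$,
\[
\limsup_{n\to\infty}P^n\left\{n^{1/2}|T_n-\theta(P)|>x\right\}\ge2\Phi\{-(1+\eta)x\}.
\]
\end{enumerate}
\end{theorem}
The distribution $P$ in (ii) does not change with $n$. If $n^{1/2}(T_n-\theta)$ has a limit law at such a $P$, the second moment of that law is at least $(1+\eta)^{-2}V(P)$. Taking $\eta=1/4$ and using Theorem~\ref{thm:attain}, we conclude that \emph{an estimator with limit law $N(0,V_c(P))$ at every $P\in\mathcal H^\beta$ exists if and only if $\beta\ge d$.}

The obstruction carries over to the relative risk. Let $\hat\psi_2$ be the sample mean of $2AYZ$. By (i), $n^{1/2}\theta\log(\hat\psi_2/\Psi_2)$ has asymptotic variance at most $2\theta^2/\Psi_2\le2\eta^3$. For any positive estimator $\widehat\RR$, applying (ii) to $T_n=\hat\psi_2/\widehat\RR$ at $x+2\eta$ and using Chebyshev's inequality gives, for $\Pi$-almost every $P$,
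\[
\limsup_{n\to\infty}P^n\left\{n^{1/2}\theta\,|\log(\widehat\RR/\RR)|>x\right\}\ge2\Phi\{-(1+\eta)(x+2\eta)\}-2\eta.
\]
On this scale the efficiency bound in $\Mc$ is at most $\{\eta^{1/2}+(2\eta^3)^{1/2}\}^2\le6\eta$.

\section{Estimation When Few Subjects Are at Risk}\label{sec:rare}
\subsection{Overview}
We now let the fraction at risk shrink with $n$, so that the possible gain is a gain in rate. Let $r=\lfloor\beta\rfloor+1$, and let $\Delta_t^r$ be the $r^{\textnormal{th}}$ difference with step $t\in\mathbb R^d$. The $B^\beta_{2,\infty}$ seminorm is $|\rho|_\beta\equiv\sup_{t\ne0}|t|^{-\beta}\|\Delta_t^r\rho\|_{L^2}$, where the integral is over those $w$ for which $w$ and $w+rt$ lie in the unit cube. Let $\mathcal P(\beta,\gamma)$ be the set of $P\in\Mc$ such that:
\begin{enumerate}[label=(C\arabic*)]
\item $P_W$ has a density with values in $[1/2,2]$;
\item $|\rho|_\beta\le1$;
\item $P\{\rho(W)>0\}\le\gamma$.
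\end{enumerate}
No smoothness is assumed for the biomarker distribution. An analyst who knew $\Wz$ would achieve a mean-squared error of order $\gamma/n$. The variance of the TMLE does not shrink with $\gamma$. For example, $V=1$ when $\rho=0$ and $m_0=m_1=1/2$.

\subsection{Algorithm and Theoretical Guarantees}
Algorithm~\ref{alg:weight} gives weight zero to cubes without untreated cases. It weights the other cubes so as to compensate for much of the risk that went unseen. For $L\ge1$, let $k_L$ be the least element of $\mathcal K$ that is at least $(nL/\gamma^{1/2})^{d/(\beta+d)}$.

\begin{algorithm}[ht]
\caption{Weighting cubes by their case counts, with tuning parameter $L\ge1$}\label{alg:weight}
\begin{enumerate}[leftmargin=*]
\item \textbf{Counts:} Draw $M\sim\textnormal{Poisson}(n/4)$, and return $0$ if $M>n/2$. Otherwise, for $Q\in\mathcal Q_{k_L}$, let $N_Q$ be the number of untreated cases in $Q$ among the first $M$ subjects.
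\item \textbf{Weights:} Put $c_j\equiv2(-4L)^jj!/(2j+2)!$ and $\lambda(j)\equiv1-c_j$. Note that $\lambda(0)=0$.
\item \textbf{Estimator:} With $Q_i$ the cube containing $W_i$, return
\[
\hat\theta_L\equiv\frac2n\sum_{i>n/2}\lambda(N_{Q_i})\,2(2A_i-1)Z_i.
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}[Minimax Rate]\label{thm:minimax}
Fix $\beta>0$ and $0\le\kappa<\min\{2\beta/d,d/(2\beta)\}$, and let $\gamma=n^{-\kappa}$. As $n\to\infty$,
\[
\inf_{T_n}\sup_{P\in\mathcal P(\beta,\gamma)}\E_P\{T_n-\theta(P)\}^2\asymp\min\left\{\frac1n,\ \frac\gamma n+\gamma\left(\frac{\gamma}{n^2\log^2n}\right)^{\beta/(\beta+d)}\right\},
\]
with constants depending only on $(\beta,d,\kappa)$. The first entry of the minimum is achieved by the sample mean of $2(2A-1)Z$. The second is achieved by Algorithm~\ref{alg:weight} with $L=\max\{1,(\zeta/4)\log n\}$, where $\zeta\equiv(d-\beta-\kappa\beta)/(\beta+d)$.
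\end{theorem}

Within the stated range of $\kappa$ there are three regimes.
\begin{itemize}
\item If $\kappa<(d-\beta)/(d+2\beta)$, the rate is $1/n$. No estimator improves on the order of the TMLE's variance, even if only a vanishing fraction of the population is at risk.
\item If $(d-\beta)/(d+2\beta)\le\kappa<(d-\beta)/\beta$, the logarithmic term gives the rate. It is faster than $1/n$ and slower than $\gamma/n$.
\item If $\kappa\ge(d-\beta)/\beta$, the rate is $\gamma/n$, as if $\Wz$ were known. This always holds when $\beta\ge d$.
\end{itemize}
For example, when $d=3$ and $\beta=2$ the theorem covers $\kappa<3/4$, and the transitions occur at $1/7$ and $1/2$.

\section{Discussion}\label{sec:disc}
Zero-risk strata allow the estimator of \citet{LW} to be improved by an arbitrarily large factor under its own identifying assumptions. Over H\"older models, the full improvement is available at every distribution exactly when the smoothness of the risk function is at least the number of covariates. With less smoothness, there are families on which their variance is essentially the best achievable, although the efficiency bound is far smaller.

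We have treated 1:1 randomization, a discrete biomarker and single-phase sampling. Theorem~\ref{thm:attain} is pointwise in $P$. Theorem~\ref{thm:minimax} is uniform, but its estimator is tuned using $\beta$ and $\kappa$, and its exact logarithmic factor is proved for $L^2$ smoothness only. We have not studied adaptation, confidence intervals based on Algorithm~\ref{alg:weight}, or performance at practical sample sizes.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section*{Appendix}
\section{Proofs of the Efficiency Bound and the Upper Bounds}\label{app:upper}
We use the following identity repeatedly. If $G$ is formed from any fixed bounded functions in place of $m_0,m_1$, then its conditional mean given $W$ under $P'\in\Mc$ is $m_1'(W)-m_0'(W)$, where $m_a'$ are the regressions under $P'$.

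\subsection{Efficiency Bound}
\begin{proof}[Proof of Proposition~\ref{prop:eif}]
The identity gives $\E_{P'}G=\theta(P')$. Since $G$ is bounded, $G-\theta$ is a gradient. Put $H=\Ind\{W\in\Wz\}G$ and $E=\{W\in\Wz,A=0,Y=1\}$, with $\Wz$ defined at $P$. By \eqref{eq:pinch}, $0\le\E_{P'}H\le2P'(E)$ for all $P'\in\Mc$. As $P(E)=0$, every path $P_t$ in $\Mc$ that is differentiable in quadratic mean has $P_t(E)=o(t^2)$. Hence $H$ is orthogonal to every score, and $D_c=G-\theta-H$ is a gradient.

The model $\Mc$ is convex. The bounded mean-zero $h$ for which $(1+th)dP$ lies in $\Mc$ for small $t\ge0$ therefore form a convex cone of scores. We show that $D_c$ lies in its closed linear span. It is then the efficient influence function, and the convolution theorem applies \citep[Theorem~25.20]{vdV}.

The function $m_1(W)-m_0(W)-\theta$ is in the cone. For $j\ge1$, let
\[
h_j=\Ind\{\rho(W)>1/j\}\,2(2A-1)\{Z-m_A(W)\},\qquad g_j=\Ind\{\rho(W)>1/j\}(1-A)\left\{\frac{Y}{\rho(W)}-1\right\}.
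\]
Both are bounded and have mean zero given $(A,W)$, and $|h_j|\le2$. Where $\rho>1/j$, the score $h_j+4g_j$ multiplies the first probability in \eqref{eq:model} by at least $1-2t$ and the second by at most $1-2t$. The score $g_j$ fixes the first and decreases the second. Both are thus in the cone, so $h_j$ is in its span. By \eqref{eq:pinch}, $h_j+m_1-m_0-\theta\to D_c$ in $L^2(P)$. The variance statements follow from \eqref{eq:G2} and the equality $m_0=m_1$ on $\Wz$.
\end{proof}

\subsection{Attainability}
\begin{proof}[Proof of Theorem~\ref{thm:attain}]
As $C^\beta\subseteq C^d$, we may take $\beta=d$. A Lipschitz function is differentiable with zero gradient at almost every point of its zero set \citep[Section~3.1]{EG}. Apply this successively to $\rho$ and to its derivatives of order at most $d-1$. At almost every $w\in\Wz$, all of these functions vanish and have zero gradient, so Taylor's theorem gives $\rho(w+t)=o(|t|^d)$. Let $Q_k(w)$ be the cube of $\mathcal Q_k$ containing $w$. By Lebesgue's differentiation theorem, $P_W\{Q_k(w)\}=O(1/k)$ almost everywhere. Thus
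\begin{equation}\label{eq:flat}
\nu\{Q_k(w)\}=o(k^{-2})\quad\text{for $P_W$-almost every }w\in\Wz.
\end{equation}

A subject is an untreated case in $Q$ with probability $\nu(Q)/2$. Therefore
\begin{equation}\label{eq:missing}
\E\nu(B_k)\le\sum_{Q\in\mathcal Q_k}\nu(Q)e^{-n'\nu(Q)/2}\le k/n'.
\end{equation}
For fixed $\delta\in(0,1]$ and large $n$, let $k(\delta)$ be the largest element of $\mathcal K$ not exceeding $\delta\sqrt{n'}$. The sets $B_k$ increase with $k$. We record three facts.

First, $w\notin B_{k(\delta)}$ has probability at most $n'\nu\{Q_{k(\delta)}(w)\}$. By \eqref{eq:flat} and dominated convergence, $P_W(\Wz\setminus B_{k(\delta)})=o_P(1)$. Second, for every $t>0$,
\[
P_W(B_{k(1)}\setminus\Wz)\le P_W(0<\rho\le t)+\nu(B_{k(1)})/t,
\]
so the left-hand side is $o_P(1)$ by \eqref{eq:missing}. Third, $\max_{k\le k(1)}|\hat P_W(B_k)-P_W(B_k)|$ is at most $\sum_{Q\in\mathcal Q_{k(1)}}|\hat P_W(Q)-P_W(Q)|$, whose mean is at most $\{k(1)/n'\}^{1/2}\to0$.

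Comparing the selection criterion at $\hat k$ and at $k(\delta)$ now gives
\[
P_W(\Wz\setminus B_{\hat k})+\hat k/\sqrt{n'}\le\delta+o_P(1).
\]
Since $\delta$ is arbitrary, both terms on the left are $o_P(1)$. With the second fact, this shows that $P_W(\Wz\triangle B_{\hat k})=o_P(1)$. It also shows that, for each $\delta$, $B_{\hat k}\subseteq B_{k(\delta)}$ with probability tending to one. Hence $\nu(B_{\hat k})=o_P(n^{-1/2})$ by \eqref{eq:missing}.

Given the first half, the mean of $\Ind\{W\notin B_{\hat k}\}\hat G$ is within $\nu(B_{\hat k})$ of $\theta$, by \eqref{eq:pinch}. This function is bounded and converges in $L^2(P)$, in probability, to $D_c+\theta$. By Chebyshev's inequality, its average over the second half equals that of $D_c+\theta$ up to $o_P(n^{-1/2})$. The same holds with the halves exchanged.
\end{proof}

\subsection{Minimax Upper Bound}
Put $b_L\equiv\gamma^{1/2}\{\gamma^{1/2}/(nL)\}^{\beta/(\beta+d)}$. The rate in Theorem~\ref{thm:minimax} is $\min\{1/n,\gamma/n+b_{\log n}^2\}$. The definitions give
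\begin{equation}\label{eq:balance}
\frac{\gamma k_L}{nL}\asymp\gamma^{1/2}k_L^{-\beta/d}\asymp b_L,\qquad b_L^2=\frac\gamma n\,n^\zeta L^{-2\beta/(\beta+d)}.
\end{equation}
We need two facts about polynomials of degree less than $r$ in each variable. The first is the Whitney-type estimate that, if $|\rho|_\beta\le1$, there are such polynomials $\pi_Q$ with
\[
\sum_{Q\in\mathcal Q_k}\|\rho-\pi_Q\|_{L^2(Q)}^2\lesssim k^{-2\beta/d}
\]
\citep[see][]{DP}. The second is that $\|\pi\|_{L^2(Q)}\lesssim\|\pi\|_{L^2(E)}$ whenever $E\subseteq Q$ has at least half the volume of $Q$. If this failed, rescaling and compactness would produce a nonzero polynomial vanishing on half of the unit cube. The constants in both facts depend only on $(\beta,d)$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
The sample mean of $2(2A-1)Z$ is unbiased with variance at most $4/n$. For Algorithm~\ref{alg:weight}, the event $M>n/2$ contributes an exponentially small amount to the risk. The remaining contribution is at most the risk obtained when the counts come from an independent sample of untruncated size $M$. We may thus take the $N_Q$ to be independent Poisson variables with means $\mu_Q=n\nu(Q)/8$, independent of the second half.

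Write $k=k_L$. Call a cube heavy if $\rho>0$ on at least half of its volume, and light otherwise. By (C1) and (C3), $\{\rho>0\}$ has volume at most $2\gamma$, so there are at most $4\gamma k$ heavy cubes. On a light cube,
\[
\|\pi_Q\|_{L^2(Q)}\lesssim\|\pi_Q\|_{L^2(Q\cap\Wz)}\le\|\rho-\pi_Q\|_{L^2(Q)}.
\]
The $L^2$ norm of $\rho$ over the light cubes is therefore $O(k^{-\beta/d})$. By Cauchy--Schwarz,
\begin{equation}\label{eq:light}
\sum_{Q\text{ light}}\nu(Q)\lesssim\gamma^{1/2}k^{-\beta/d}\asymp b_L.
\end{equation}

For $N\sim\textnormal{Poisson}(\mu)$, the power series of $\sin^2$ gives
\[
\E c_N=e^{-\mu}\sum_{j\ge0}\frac{2(-4L\mu)^j}{(2j+2)!}=e^{-\mu}\,\frac{\sin^2\sqrt{L\mu}}{L\mu}\in\left[0,\min\left\{1,\frac1{L\mu}\right\}\right].
\]
By induction $(2j+2)!\ge2\cdot4^j(j!)^2$, so $|c_j|\le L^j/j!\le e^L$. Consequently,
\begin{equation}\label{eq:weights}
\E\lambda(N)^2\le4e^{2L}\min\{1,\mu\},\qquad
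\mu\E c_N^2\le e^L\sum_{j\ge0}\frac{e^{-\mu}\mu^{j+1}}{(j+1)!}\,\frac{(j+1)L^j}{j!}\le(L+1)e^{2L}.
\end{equation}

Let $\theta_Q=\int_Q(m_1-m_0)\,dP_W\in[0,\nu(Q)]$. Given the counts, $\hat\theta_L$ has mean $\theta-\sum_Q\theta_Qc_{N_Q}$. By \eqref{eq:balance} and \eqref{eq:light}, its absolute bias is at most
\[
4\gamma k\cdot\frac8{nL}+\sum_{Q\text{ light}}\nu(Q)\lesssim b_L.
\]
By \eqref{eq:weights} and $\sum_Q\nu(Q)\le\gamma$, the variance of the conditional mean is at most $\sum_Q\nu(Q)^2\E c_{N_Q}^2\le8e^{3L}\gamma/n$. The mean of the conditional variance is at most
\[
\frac8n\sum_QP_W(Q)\E\lambda(N_Q)^2\lesssim\frac{e^{2L}}n\left(\gamma+\frac{nb_L}k\right)\lesssim\frac{e^{2L}\gamma}n.
\]
The risk is thus $O(b_L^2+e^{3L}\gamma/n)$. If $\zeta\le0$, then $L=1$ and this is $O(\gamma/n)$. If $\zeta>0$, then $e^{3L}=n^{3\zeta/4}$ for large $n$, and \eqref{eq:balance} shows that the risk is $O(b_{\log n}^2)$.
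\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
Both lower bounds use the same construction. We describe it and state two lemmas, then prove the theorems, and finally prove the lemmas.

\subsection{Construction and Lemmas}
Fix $0<\epsilon\le1/10$. Let the biomarker take two values, one of them $s^\star$. For functions with $|f|\le\rho\le1/2$, define $P_{\rho,f}$ by taking $W$ uniform and, for $z\in\{0,1\}$,
\begin{align*}
P_{\rho,f}(Z=z|A=1,w)&=\frac12+\frac{(2z-1)f(w)}4,\\
P_{\rho,f}(Y=0,Z=z|A=0,w)&=\frac{1-\rho(w)}2-\frac{(2z-1)f(w)}4.
\end{align*}
The endpoints of treated subjects are independent Bernoulli$(\epsilon)$ variables. They carry no information about $(\rho,f)$, and we omit them from likelihoods. The two displayed probabilities differ by $\{\rho+(2z-1)f\}/2\ge0$, so $P_{\rho,f}\in\Mc$. Its untreated risk is $\rho$, and
\begin{equation}\label{eq:family}
\theta=\frac12\int(\rho+f),\qquad V=1-\frac14\int\rho^2-\theta^2.
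\end{equation}

Fix a smooth $\phi$ with compact support in $(0,1)^d$, with $0\le\phi\le1$ and $\int\phi\ge1-\epsilon$. For $Q\in\mathcal Q_k$, let $\phi_Q$ be its translate and dilate to $Q$, of the same height. There is a constant $C_\phi\ge1$, depending only on $(\phi,\beta,d)$, such that every $g=\sum_Qy_Q\phi_Q$ satisfies
\begin{equation}\label{eq:bumps}
\|g\|_{C^\beta}\le C_\phi k^{\beta/d}\max_Q|y_Q|,\qquad |g|_\beta^2\le C_\phi k^{2\beta/d}\,\frac1k\sum_Qy_Q^2.
\end{equation}
Both follow from scaling and the disjointness of the supports. For the second, use $\|\Delta_t^rg\|_{L^2}\lesssim\min\{1,(|t|k^{1/d})^r\}(k^{-1}\sum_Qy_Q^2)^{1/2}$.

\begin{lemma}\label{lem:sigma}
For every integer $L\ge2$ there is a signed measure $\sigma$ on $(0,1]$ such that
\[
\int(1+L^2u)^2\,d|\sigma|(u)\le1,\qquad\int u\,d\sigma(u)=\frac1{72L^2},\qquad\int u^l\,d\sigma(u)=0\quad(2\le l\le L).
\]
\end{lemma}

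A \emph{layer} has parameters $k\in\mathcal K$, an integer $L\ge2$, $a,\omega\in(0,\epsilon]$ and $\tau\in[-1,1]$. Independently for each $Q\in\mathcal Q_k$, draw a height $u_Q$ and a sign $\varsigma_Q$ according to
\[
\Pr(u_Q\in du,\ \varsigma_Q=\pm1)=\frac\omega2(|\sigma|\pm\tau\sigma)(du),\qquad u\in(0,1].
\]
With the remaining probability, which is at least $1-\omega$ and does not depend on $\tau$, set $u_Q=0$ and $\varsigma_Q=1$. The layer is the pair $(a\sum_Qu_Q\phi_Q,\ a\sum_Q\varsigma_Qu_Q\phi_Q)$.

Add the layer to a fixed background $(\rho_0,f_0)$ with $|f_0|\le\rho_0\le\epsilon$, and call the sum $(\rho,f)$. Let $\mathbb P_\tau$ be the average of $P_{\rho,f}^n$ over the layer. By \eqref{eq:family} and Lemma~\ref{lem:sigma}, there is a $\theta_*$ not depending on $\tau$ such that, under the law of the layer,
\begin{equation}\label{eq:prior}
\E\theta=\theta_*+\tau b,\qquad b\equiv\frac{a\omega\int\phi}{144L^2},\qquad\Var\theta\le\frac{\omega a^2}{kL^4}.
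\end{equation}

\begin{lemma}\label{lem:mix}
Fix $\epsilon$, $\phi$ and $v>0$, and put $K_\epsilon\equiv(1-\epsilon)^{-3/2}(1-3\epsilon/2)^{-1}$. Let $(k,L,a,\omega)$ vary along a sequence $n\to\infty$ in such a way that
\begin{equation}\label{eq:mixcond}
k/\sqrt n\to\infty,\qquad k\sum_{l>L}\frac{(2an/k)^l}{l!}\to0.
\end{equation}
Then, uniformly over backgrounds and over $\tau,\tau'\in[-1,1]$ with $\sqrt n\,b|\tau'-\tau|\le v$,
\[
\TV(\mathbb P_\tau,\mathbb P_{\tau'})\le1-2\Phi(-K_\epsilon v/2)+o(1).
\]
\end{lemma}

\subsection{Proofs of the Theorems}
\begin{proof}[Proof of Theorem~\ref{thm:unattain}]
Choose $\epsilon\le\eta/10$ with $K_\epsilon<1+\eta$. We use one layer for each member of an increasing sequence of sample sizes $n_j\ge3$, $j\ge1$. Let $k_j$ be the least element of $\mathcal K$ that is at least $n_j^{d/(\beta+d)}$, and set
\[
L_j=\lceil\log n_j\rceil,\qquad\omega_j=\epsilon2^{-j},\qquad a_j=\epsilon2^{-j}k_j^{-\beta/d}/C_\phi.
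\]
Then $2a_jn_j/k_j\le1$. Since $\beta<d$ and $k_j/L_j!\to0$, condition \eqref{eq:mixcond} holds. Let $b^{(j)}$ be the slope in \eqref{eq:prior}. For fixed $j$ it is of order $n_j^{-\beta/(\beta+d)}/\log^2n_j$. Again using $\beta<d$, we can choose the $n_j$ successively, with $n_0=1$, so that
\[
\sqrt{n_j}\,b^{(j)}\ge j,\qquad a_j\le2^{-j}/n_{j-1}.
\]
Draw independent $\tau_j$ uniformly on $[-1,1]$, draw the layers independently given these, and let $(\rho,f)$ be the sum of all the layers. By \eqref{eq:bumps}, $\|\rho\|_{C^\beta}\le\epsilon$, and also $|f|\le\rho\le\epsilon$. Let $\mathcal F_j$ be the $\sigma$-field generated by the first $j$ layers.

Fix estimators $T_n$ and $0<x<x'$. Define
\[
R_j\equiv P_{\rho,f}^{n_j}\left\{\sqrt{n_j}\,|T_{n_j}-\theta(P_{\rho,f})|>x\right\}.
\]
Condition on $\mathcal F_{j-1}$, take the sum of the first $j-1$ layers as the background, and abbreviate $n=n_j$ and $b=b^{(j)}$. Removing all layers after the $j^{\textnormal{th}}$ changes $P_{\rho,f}^n$ by at most $n\sum_{i>j}a_i\le2^{-j}$ in total variation, and changes $\theta$ by at most $2^{-j}/n$. After this removal, \eqref{eq:prior} gives $n\Var(\theta|\mathcal F_{j-1},\tau_j)\le na_j^2/k_j\le a_j\to0$. By Chebyshev's inequality, uniformly in the background and in $\tau$,
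\[
\E[R_j|\mathcal F_{j-1},\tau_j=\tau]\ge\alpha_+(\tau)+\alpha_-(\tau)-o(1),
\]
where
\[
\alpha_+(\tau)=\mathbb P_\tau\{T_n\ge\theta_*+\tau b+x'/\sqrt n\},\qquad
\alpha_-(\tau)=\mathbb P_\tau\{T_n<\theta_*+\tau b-x'/\sqrt n\}.
\]
Let $\delta=2x'/(\sqrt n\,b)$, which tends to zero. The events defining $\alpha_+(\tau)$ and $\alpha_-(\tau+\delta)$ are complementary. Lemma~\ref{lem:mix} with $v=2x'$ therefore gives
\[
\alpha_+(\tau)+\alpha_-(\tau+\delta)\ge2\Phi(-K_\epsilon x')-o(1),\qquad-1\le\tau\le1-\delta.
\]
Integrating over $\tau$ yields $\E[R_j|\mathcal F_{j-1}]\ge2\Phi(-K_\epsilon x')-o(1)$, with a deterministic error term.

For $B\in\bigcup_i\mathcal F_i$, the reverse Fatou lemma now gives
\[
\E\Bigl[\Ind_B\limsup_jR_j\Bigr]\ge\limsup_j\E[\Ind_BR_j]\ge2\Phi(-K_\epsilon x')\Pr(B).
\]
By the monotone class theorem, the inequality between the outer terms holds for every $B$ in the $\sigma$-field generated by all the layers. Thus $\limsup_jR_j\ge2\Phi(-K_\epsilon x')$ almost surely. Apply this to all rational $x<x'$. Monotonicity in $x$ and $K_\epsilon<1+\eta$ then give the inequality in (ii) for all $x>0$, almost surely. Taking $T_n\equiv0$ shows in particular that $\theta>0$ almost surely.

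The expected volume of $\{\rho>0\}$ is at most $\sum_j\omega_j=\epsilon$. Its volume is therefore at most $2\epsilon$ with probability at least $1/2$. Let $\Pi$ be the law of $P_{\rho,f}$ conditional on this event. Conditioning preserves almost sure statements, so (ii) holds. For (i), Proposition~\ref{prop:eif} gives $V_c\le2\epsilon$, and \eqref{eq:family} gives $1-2\epsilon^2\le V\le1$. Finally, $\theta\le2\epsilon^2$ and $\Psi_2\ge\epsilon/4$, so $\theta^2/\Psi_2\le16\epsilon^3\le\eta^3$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
Take $\epsilon=1/10$, and let $c>0$ be a small constant depending only on $(\beta,d)$.

We first prove a bound of order $\gamma/n$. Dilate $\phi$ to a single cube $Q$ of volume $\gamma$, and put
\[
\rho=c\min\{1,\gamma^{\beta/d-1/2}\}\phi_Q,\qquad f=c(n\gamma)^{-1/2}\phi_Q.
\]
The assumption on $\kappa$ implies $\kappa<\min\{1,d/(2\beta)\}$, and hence $|f|\le\rho$. The scaling used for \eqref{eq:bumps} gives $|\rho|_\beta\lesssim c$. Thus $P_{\rho,f}$ and $P_{\rho,-f}$ belong to $\mathcal P(\beta,\gamma)$. Every conditional probability that involves $f$ is at least $1/8$, so their $\chi^2$ divergence is at most $4\int f^2\le4c^2/n$. Their values of $\theta$ differ by $\int f\asymp(\gamma/n)^{1/2}$. Le Cam's two-point argument gives the bound. By \eqref{eq:balance}, this completes the proof when $\zeta\le0$.

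Now let $\zeta>0$, so that $\beta<d$. Use the zero background and one layer with
\[
L=\lceil\log n\rceil,\qquad k=k_L,\qquad a=cLk/n,\qquad\omega=c\gamma.
\]
Up to logarithmic factors, $k$ is $n^{(1+\kappa/2)d/(\beta+d)}$. The exponent exceeds $1/2$ because $\beta<d$, and it is less than $1$ because $\kappa<2\beta/d$. Hence $k/\sqrt n\to\infty$, $k\le n$ eventually, and $a\to0$. If $2ec\le e^{-2}$, then
\[
k\sum_{l>L}\frac{(2cL)^l}{l!}\le k\sum_{l>L}(2ec)^l\le ke^{-2L}\to0,
\]
so \eqref{eq:mixcond} holds.

The expected volume of $\{\rho>0\}$ is at most $c\gamma$. By \eqref{eq:bumps}, Lemma~\ref{lem:sigma} and \eqref{eq:balance},
\[
\E|\rho|_\beta^2\le C_\phi k^{2\beta/d}\omega a^2/L^4\lesssim c^3.
\]
For small $c$, Markov's inequality shows that $P_{\rho,f}\in\mathcal P(\beta,\gamma)$ with probability at least $0.99$, for every $\tau$. Moreover, \eqref{eq:prior} gives $b\asymp b_L$ and $\Var\theta\le\gamma a/n=o(\gamma/n)$.

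Choose $v$ so that $1-2\Phi(-K_\epsilon v/2)<1/4$. Let $\Delta=\min\{2b,v/\sqrt n\}$ and $\tau=\Delta/(2b)$. By Lemma~\ref{lem:mix}, $\TV(\mathbb P_{-\tau},\mathbb P_\tau)\le1/4$ for large $n$. The two prior means of $\theta$ are $\theta_*\pm\Delta/2$. Since $\zeta>0$, we have $\Delta^2\gtrsim\gamma/n$, so under either prior $\theta$ is within $\Delta/4$ of its mean with probability tending to one. The two error probabilities of the test $\Ind\{T_n\ge\theta_*\}$ sum to at least $3/4$. It follows that
\[
2\sup_{P\in\mathcal P(\beta,\gamma)}P^n\{|T_n-\theta(P)|\ge\Delta/4\}\ge\frac34-0.02-o(1).
\]
The minimax risk is therefore at least a constant times $\Delta^2\asymp\min\{1/n,b_{\log n}^2\}$. Together with the bound $\gamma/n$, this proves the result.
\end{proof}

\subsection{Proofs of the Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:sigma}]
The Fej\'er kernel defines a polynomial $F$ of degree $L-1$ through $F(\sin^2y)=\sin^2(Ly)/(L\sin y)^2$. It satisfies $F(0)=1$ and
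\[
0\le F(u)\le\min\{1,1/(L^2u)\}\le2/(1+L^2u),\qquad u\in[0,1].
\]
Markov's polynomial inequality states that $|g'(0)|\le2m^2\max_{[0,1]}|g|$ for $g$ of degree at most $m$. Let $\pi$ have degree at most $L$ with $\pi(0)=0$. Taking $g=\pi F^2$ gives
\[
|\pi'(0)|\le72L^2\max_{u\in[0,1]}\frac{|\pi(u)|}{(1+L^2u)^2}.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma_0$ on $[0,1]$ of total variation at most one such that $\int\pi(u)(1+L^2u)^{-2}d\sigma_0(u)=\pi'(0)/(72L^2)$ for every such $\pi$. Let $\sigma$ be the restriction of $(1+L^2u)^{-2}d\sigma_0(u)$ to $(0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Condition on the design $(W_i,A_i)_{i\le n}$, whose law does not depend on $(\rho,f)$. Under $\mathbb P_\tau$, outcomes in different cubes are then independent. Fix a cube $Q$, and let $n_Q$ be the number of subjects in it.

Let $p_i$ be the background probability mass function of the outcome of subject $i$. This mass function is affine in $(\rho(W_i),f(W_i))$. Write $p_i^\rho$ and $p_i^f$ for its two partial derivatives, and note that $\|p_i^\rho\pm p_i^f\|_1\le2$. Given $(u_Q,\varsigma_Q)=(u,\varsigma)$, the outcomes in $Q$ have mass function
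\[
q_{u,\varsigma}=\prod_{i:W_i\in Q}\left\{p_i+au\,\phi_Q(W_i)(p_i^\rho+\varsigma p_i^f)\right\}.
\]
This is a polynomial in $u$, and its coefficient of $u^l$ has $\ell^1$ norm at most $\binom{n_Q}l(2a)^l$. Let $q_0$ be its value at $u=0$, and let $\bar q_\tau$ be its average over the layer. Then $\bar q_\tau\ge(1-\epsilon)q_0$, and
\[
\bar q_{\tau'}-\bar q_\tau=(\tau'-\tau)\frac\omega2\int(q_{u,+1}-q_{u,-1})\,d\sigma(u).
\]
The constant term of the integrand is zero, and Lemma~\ref{lem:sigma} removes the terms of degrees $2$ through $L$. Hence
\[
\bar q_{\tau'}-\bar q_\tau=t\,q_0\Lambda_Q+\mathrm{Rem}_Q,\qquad t=\frac{2b(\tau'-\tau)}{\int\phi},\qquad\Lambda_Q=\sum_{i:W_i\in Q}\phi_Q(W_i)\frac{p_i^f}{p_i},
\]
with $\|\mathrm{Rem}_Q\|_1\le2\sum_{l>L}\binom{n_Q}l(2a)^l$. At the outcome ``untreated case'' we have $p_i^f=0$, and we read the ratio as zero. At every other outcome $|p_i^f|=1/4$ and $p_i\ge1/2-3\epsilon/4$. Thus $|p_i^f/p_i|\le(2-3\epsilon)^{-1}$. Since $\E\binom{n_Q}l\le(n/k)^l/l!$, condition \eqref{eq:mixcond} gives $\E\sum_Q\|\mathrm{Rem}_Q\|_1\to0$.

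Put $U_Q=tq_0\Lambda_Q/\bar q_\tau$, with $0/0=0$. Under $q_0$ the summands of $\Lambda_Q$ are independent and have mean zero. Under $\mathbb P_\tau$, given the design, the $U_Q$ are therefore independent with mean zero, and
\[
\sum_Q\E U_Q^2\le\frac{t^2n}{(1-\epsilon)(2-3\epsilon)^2}\le K_\epsilon^2v^2,\qquad|U_Q|\lesssim\frac{v\,n_Q}{\sqrt n}.
\]
For fixed $\delta>0$ and $l=\lceil\delta\sqrt n\rceil$,
\[
\Pr\Bigl(\max_Qn_Q\ge l\Bigr)\le k\binom nlk^{-l}\le\frac{en}l\left(\frac{en}{kl}\right)^{l-1}\to0,
\]
because $k/\sqrt n\to\infty$. So there is a deterministic $\delta_n\to0$ such that $\max_Q|U_Q|\le\delta_n$ on a set of designs whose probability tends to one. Neither $\delta_n$ nor this set depends on the background or on $\tau,\tau'$.

For these designs and large $n$, $(1+U_Q)\bar q_\tau$ is a probability mass function that differs from $\bar q_{\tau'}$ by $\mathrm{Rem}_Q$. The conditional total variation distance is thus at most
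\[
\frac12\sum_Q\|\mathrm{Rem}_Q\|_1+\E\Bigl\{1-\prod_Q(1+U_Q)\Bigr\}^+.
\]
Take any sequence of such designs, backgrounds and pairs $(\tau,\tau')$, and any subsequence along which $\sum_Q\E U_Q^2\to I^2$, where $0\le I\le K_\epsilon v$. Lindeberg's theorem shows that $\sum_QU_Q$ converges in law to $N(0,I^2)$. Also $\sum_QU_Q^2\to I^2$ in probability, as its variance is at most $\delta_n^2K_\epsilon^2v^2$. Hence $\sum_Q\log(1+U_Q)$ converges in law to $N(-I^2/2,I^2)$. The function $y\mapsto(1-e^y)^+$ is bounded and continuous, so the last expectation tends to $1-2\Phi(-I/2)\le1-2\Phi(-K_\epsilon v/2)$. The sequence was arbitrary, so the bound is uniform. Averaging over the design completes the proof.
\end{proof}

\end{document}
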